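# Short Proofs for Bayesian Softmax-Gated Mixture-of-Experts Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bariletto, Nguyen, Ho and Rinaldo (2026) showed that the posterior of a softmax-gated mixture of Gaussian experts contracts around the true density at rate $\sqrt{\log n/n}$. We prove this theorem from one Lipschitz inequality for the log-likelihood, without tests, Kullback–Leibler neighborhoods or a general contraction theorem. The proof gives almost sure convergence under a weaker condition on the prior. We then turn to their parameter estimation theorems. As printed these are false: they need a normalization of the fitted gates and a separation of the true experts. With these two repairs, one short argument based on characteristic functions covers the exactly-specified and over-specified settings, and the gate–expert terms of the strong identifiability condition can be dropped. Finally, we give a one-paragraph proof of their consistency theorem for the number of experts.

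## 1 Introduction

A mixture-of-experts (MoE) model (Jacobs et al., 1991) describes the law of a response as a weighted combination of simple regression models, with weights that depend on the input. For softmax weights and Gaussian experts, Bariletto, Nguyen, Ho and Rinaldo (2026), henceforth BNHR, studied how fast the posterior learns the density, the parameters and the number of experts. This article gives shorter proofs for all three tasks.

The basic result of BNHR is Hellinger contraction at rate $\sqrt{\log n/n}$ (their Theorems 2 and 3). Their proof checks the hypotheses of a general theorem built on tests (Ghosal and van der Vaart, 2017, Theorem 8.11). This takes an $L^1$ covering computation, a tail bound for density ratios, an inequality of Wong and Shen (1995), and a comparison of the $L^1$ distance with a Voronoi loss. We replace all of these by one observation: moving the parameter by $1/n$ changes the likelihood of the whole sample by a bounded factor. This controls both the numerator and the denominator in Bayes' formula. Our Theorem 1 contains their Theorems 2 and 3 in full.

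For parameter estimation (their Theorems 4 and 5), BNHR bound the Hellinger distance from below by a Voronoi loss. In the over-specified setting they expand the product of a gate and a Gaussian density in all its parameters and follow ten families of normalized coefficients. We fix the input and take the characteristic function of the response. Each true expert then contributes one polynomial of degree four, from which we read off the gates, then the means, then the variances. Because the gates come first, the terms that couple gates and means are already negligible when we reach them.

These two theorems cannot be proved as printed, and Proposition 2 gives counterexamples. Our Theorems 2 and 3 keep their losses and rates, with two repairs. The gate normalization is imposed on the fitted measure, not only on the true one. The true experts must also differ at almost every input, which the original proof uses tacitly. With fewer than twice the true number of experts, we may skip the normalization and measure the loss up to translation. This threshold is sharp.

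**Plan of the article.** Section 2 discusses earlier work and Section 3 fixes notation. Sections 4, 5 and 6 treat density estimation, parameter estimation and model selection. Section 7 concludes. All proofs are in Appendix A.

## 2 Related literature

Bounding posterior mass through square roots of likelihood ratios is classical. See Ibragimov and Has'minskii (1981) for parametric models, and Walker (2004) and Walker et al. (2007) for general ones. Barron et al. (1999) reduce the numerator of the posterior to finitely many upper brackets. Our density proof is an elementary instance of these ideas.

Voronoi losses are due to Manole and Ho (2022). Nguyen et al. (2023) adapted them to softmax gates with linear experts, including an infimum over translations. Their work and BNHR are the closest to Section 5. Like them, we argue by contradiction along a sequence and use linear independence, a scheme that goes back to Chen (1995), Nguyen (2013) and Ho and Nguyen (2016). The growth argument in Lemma 2(i) is that of Teicher (1963), and identifiability of MoE models was studied by Jiang and Tanner (1999). Nguyen et al. (2026) also compare mixtures at a fixed input, for a known variance and a known number of experts.

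Zhang and Zhang (2026) use the generating function $\exp(au+bu^2)$ to analyze the polynomial systems of over-fitted Gaussian mixtures. They also show that replicating every expert with a common shift of the gate preserves the density, which defeats the over-fitted bound of Nguyen et al. (2023). Proposition 2(ii) applies their construction to the setting of BNHR and extends it to the posterior.

For the number of components, Nobile (1994), Miller (2023) and BNHR apply the theorem of Doob (1949) after constructing an identifiable parameter space. We apply Doob's martingale argument directly to the number of experts.

## 3 Formal setup and identifiability

Let $p_X$ be the uniform density on $\mathbb X=[-1,1]^d$, and write $[k]=\{1,\dots,k\}$. A component has parameter $(\alpha_{0i},\omega_i)\in\Theta\subset\mathbb R^{d+p+2}$, where $\omega_i=(\alpha_{1i},\eta_i)$ and $\eta_i=(\beta_i,\sigma_i^2)$. Here $\alpha_{1i}\in\mathbb R^d$ and $\beta_i\in\mathbb R^p$. Put $c_i=e^{\alpha_{0i}}$. A tuple $\theta\in\Theta^k$ defines the mixing measure $G=\sum_i c_i\delta_{\omega_i}$ and

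$$
w_i(x)=\frac{c_ie^{x^\top\alpha_{1i}}}{\sum_l c_le^{x^\top\alpha_{1l}}},\qquad
f_G(y\mid x)=\sum_{i=1}^k w_i(x)\,\mathcal N\big(y\mid E(x,\beta_i),\sigma_i^2\big),\qquad g_G=f_G\,p_X .
$$

The expert function $E$ is measurable in $x$. We use $\theta$ and $G$ interchangeably. Let $\mathscr G_k$ be the set of such measures with $k$ atoms, and let $\mathscr O_K=\bigcup_{k\le K}\mathscr G_k$.

The pairs $(X_l,Y_l)$ are independent with density $g_{G^\star}$, where $G^\star\in\mathscr G_{K^\star}$ and $K^\star\le K$. Stars mark true quantities. The prior is $\Pi$, and $\Pi_n$ is the posterior after $n$ observations. Constants in $\lesssim$ and $\gtrsim$ may depend on the model, the prior and $G^\star$, but not on $G$ or $n$.

### 3.1 Losses for density estimation

We use $d_H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. Thus $\int\sqrt{gg'}=1-d_H^2(g,g')/2$ and $\|g-g'\|_1\le2d_H(g,g')$.

### 3.2 Losses for parameter estimation

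The Voronoi cell $\mathcal C_j$ consists of the indices $i$ for which $\omega_j^\star$ is a nearest true atom to $\omega_i$. For $r\in\{1,2\}$, put $r_j=\min\{r,|\mathcal C_j|\}$. The two losses of BNHR are

$$
\mathcal L_r(G,G^\star)=\sum_{j=1}^{K^\star}\Big|\sum_{i\in\mathcal C_j}c_i-c_j^\star\Big|
+\sum_{j=1}^{K^\star}\sum_{i\in\mathcal C_j}c_i\Big(\|\alpha_{1i}-\alpha_{1j}^\star\|^{r_j}+\|\beta_i-\beta_j^\star\|^{r_j}+|\sigma_i^2-\sigma_j^{\star2}|^{r_j}\Big).
$$

For $t\in\mathbb R^{1+d}$, let $G_t$ be obtained by adding $t$ to every $(\alpha_{0i},\alpha_{1i})$. This does not change the density. We set

$$
\bar{\mathcal L}_r(G,G^\star)=\inf_t\mathcal L_r(G_t,G^\star).
$$

### 3.3 Basic assumptions and model identifiability

**Assumption 1.** $\Theta$ is compact and the variances in it are bounded away from zero.

**Assumption 2.** For some $L$ and every $x\in\mathbb X$, the map $E(x,\cdot)$ is $L$-Lipschitz on the parameter space.

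**Assumption 3.** Suppose that, for almost every $x$, the lists $(E(x,\beta_i))_{i\le m}$ and $(E(x,\beta_i'))_{i\le m}$ agree up to a permutation. Then $\{\beta_1,\dots,\beta_m\}=\{\beta_1',\dots,\beta_m'\}$.

**Assumption 4.** For almost every $x$, the pairs $(E(x,\beta_j^\star),\sigma_j^{\star2})$, $j\in[K^\star]$, are distinct.

Assumptions 1–3 are those of BNHR; we read the third as allowing repeated entries in a list. Assumption 4 replaces their distinctness condition on the parameters. Assumptions 3 and 4 are used only for parameter estimation.

Both hold if the $\eta_j^\star$ are distinct and $E(\cdot,\beta)\ne E(\cdot,\beta')$ almost everywhere whenever $\beta\neq\beta'$. This covers $E=\varphi(\beta^\top x)$ with $\varphi$ injective, and every injectively parametrized family that is analytic in $x$.

**Proposition 1.** *Let Assumptions 3 and 4 hold, and let $\theta\in\Theta^k$, possibly with repeated atoms, satisfy $g_\theta=g_{G^\star}$ almost everywhere. Then $\{\eta_i:i\in[k]\}=\{\eta_j^\star:j\in[K^\star]\}$, and $\sum_{i:\,\eta_i=\eta_j^\star}w_i\equiv w_j^\star$ for every $j$.*

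## 4 Density estimation

We treat a fixed and a random number of experts together.

**Assumption 5.** There are $c,q>0$ such that $\Pi\{G\in\mathscr G_{K^\star}:\mathcal L_1(G,G^\star)\le\delta\}\ge c\,\delta^q$ for all small $\delta>0$.

Assumption 6 of BNHR is the case $q=1$. They write the arguments of $\mathcal L_1$ in the opposite order there, and our proof works for either order. Allowing $q>1$ admits priors with a continuous positive Lebesgue density, for which $q=K^\star(d+p+2)$.

**Theorem 1.** *Let $\Pi(\mathscr O_K)=1$ and let Assumptions 1, 2 and 5 hold. Put $D=K(d+p+2)$. If $M>\sqrt{2D+q+2}$, then*

$$
\Pi_n\Big\{G: d_H(g_G,g_{G^\star})\ge M\sqrt{\log n/n}\Big\}\longrightarrow0\quad\text{almost surely.}
$$

Theorems 2 and 3 of BNHR assert this convergence in probability, with $M$ replaced by any $M_n\to\infty$. Both follow at once. The proof is in Appendix A.1.

## 5 Parameter and expert estimation

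The density does not see translations of the gates, so a bound for $\mathcal L_r$ requires a normalization of $G$. Let $\mathcal D_j$ consist of the indices $i$ for which $\eta_j^\star$ is a nearest true expert parameter to $\eta_i$. These cells are unchanged by translation.

**Definition 1.** $G$ is *anchored* if, for some $j$,

$$
\sum_{i\in\mathcal D_j}c_ie^{x^\top\alpha_{1i}}=c_j^\star e^{x^\top\alpha_{1j}^\star}\quad\text{for all }x.
$$

BNHR set the gating parameters of the last true expert to zero. If that expert is fitted by one atom with the same zero gating parameters, then $G$ is anchored.

**Definition 2.** $E$ is *nondegenerate of order $r\in\{1,2\}$* if the following holds at each $\beta_j^\star$. The map $E(x,\cdot)$ is $r$ times differentiable there, and its partial derivatives of orders $1$ to $r$ are linearly independent as functions of $x$ modulo null sets. Each mixed derivative is listed once.

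First- and second-order strong identifiability in the sense of BNHR imply nondegeneracy of the same order. Their second-order condition also involves the products $x_u\,\partial E/\partial\beta_v$, which we do not need.

### 5.1 Exactly-specified setting

**Theorem 2.** *Let Assumptions 1–4 hold and let $E$ be nondegenerate of order 1. Then:*

*(a) $d_H(g_G,g_{G^\star})\gtrsim\mathcal L_1(G,G^\star)$ for all anchored $G\in\mathscr G_{K^\star}$;*

*(b) $d_H(g_G,g_{G^\star})\gtrsim\bar{\mathcal L}_1(G,G^\star)$ for all $G\in\mathscr G_{K^\star}$.*

*Suppose also that $\Pi$ satisfies Assumption 5 and is carried by the class in (a) or in (b). Then, for the corresponding loss $\mathcal L$ and some constant $M$,*

$$
\Pi_n\Big\{G:\mathcal L(G,G^\star)\ge M\sqrt{\log n/n}\Big\}\longrightarrow0\quad\text{almost surely.}\tag{1}
$$

### 5.2 Over-specified setting

**Theorem 3.** *Let Assumptions 1–4 hold, let $E$ be nondegenerate of order 2, and let $K\ge K^\star$ be arbitrary. Then:*

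*(a) $d_H(g_G,g_{G^\star})\gtrsim\mathcal L_2(G,G^\star)$ for all anchored $G\in\mathscr O_K$;*

*(b) $d_H(g_G,g_{G^\star})\gtrsim\bar{\mathcal L}_2(G,G^\star)$ for all $G\in\mathscr O_K$ with fewer than $2K^\star$ atoms.*

*If $\Pi$ satisfies Assumption 5 and is carried by the class in (a) or in (b), then (1) holds for the corresponding loss.*

An expert fitted by one atom is therefore estimated at rate $(\log n/n)^{1/2}$, and an expert fitted by several atoms at rate $(\log n/n)^{1/4}$. The two theorems have a common proof, given in Appendix A.3. The next result shows that the restrictions we added cannot be dropped.

**Proposition 2.** *Each of the following occurs in a model satisfying all hypotheses of Theorems 4 and 5 of BNHR.*

*(i) Without anchoring, the lower bounds and the contraction statements for $\mathcal L_1$ and $\mathcal L_2$ fail.*

*(ii) For $K\ge2K^\star$, the lower bound and the contraction statement on $\mathscr O_K$ fail even for $\bar{\mathcal L}_2$.*

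*(iii) Without Assumption 4, all four lower bounds in Theorems 2 and 3 fail.*

*The examples in (i) and (ii) satisfy Assumption 4.*

## 6 Model selection

Now let $\Pi$ be a prior on $\Theta_\infty=\bigsqcup_{k\ge1}\Theta^k$, and write $\kappa(\theta)=k$ for $\theta\in\Theta^k$.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that the law $g_\theta$ determines $\kappa(\theta)$ on a Borel set $\Theta_0$ with $\Pi(\Theta_0)=1$. Then, for $\Pi$-almost every $\theta^\star$, we have $\Pi_n\{\kappa=\kappa(\theta^\star)\}\to1$ almost surely under $g_{\theta^\star}$.*

Theorem 6 of BNHR assumes that $g_G$ determines $G$ and that the prior is continuous and of product form. The atoms are then almost surely distinct. Their theorem follows by taking for $\Theta_0$ the tuples with distinct atoms.

## 7 Discussion

The density rate rests only on a Lipschitz log-likelihood with an integrable Lipschitz constant, a bounded finite-dimensional parameter set, and polynomial prior mass. The parameter rates rest on the fact that, once one gate is fixed, the mixture weights control all the other gates without reference to the expert means.

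When $K\ge2K^\star$ and the prior is not anchored, Proposition 2(ii) shows that a lower bound on prior mass is not enough for parameter contraction. A positive result there would need a further condition, such as an upper bound on the prior mass near replicated configurations. We have not pursued this.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *Under Assumptions 1 and 2, there is a function $W\ge0$ with $\mathbb E\,W(X_1,Y_1)<\infty$ such that, for all $k\le K$ and $\theta,\theta'\in\Theta^k$,*

$$
|\log f_\theta(y\mid x)-\log f_{\theta'}(y\mid x)|\le W(x,y)\,\|\theta-\theta'\|.
$$

*Proof.* Let $\xi=y-E(x,\beta_1^\star)$ and $W=C(1+\xi^2)$. Under the true law and given $X$, the variable $\xi$ is a Gaussian mixture with uniformly bounded means and variances. So $W$ is integrable.

We have $f_\theta=\sum_ie^{\gamma_i+\phi_i}/\sum_ie^{\gamma_i}$, where

$$
\gamma_i=\alpha_{0i}+x^\top\alpha_{1i},\qquad \phi_i=-\tfrac12\log(2\pi\sigma_i^2)-\frac{(y-E(x,\beta_i))^2}{2\sigma_i^2}.
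$$

The residual $y-E(x,\beta_i)$ is $L$-Lipschitz in $\beta_i$ and has modulus at most $|\xi|+L\operatorname{diam}\Theta$. The functions $1/\sigma_i^2$ and $\log\sigma_i^2$ are bounded and Lipschitz. Hence, for $C$ large, every exponent is $W/2$-Lipschitz in $\theta$. If each term of a positive sum changes by a factor of at most $e^h$, so does the sum. Apply this to the numerator and the denominator. ∎

Let $R_n(\theta)=\prod_{l\le n}(f_\theta/f_{G^\star})(Y_l\mid X_l)$ and $\lambda=1+\mathbb EW$. By the strong law of large numbers, the event $\mathcal E_n=\{\sum_{l\le n}W(X_l,Y_l)\le\lambda n\}$ almost surely occurs for all large $n$. On $\mathcal E_n$, Lemma 1 gives

$$
R_n(\theta)\le e^\lambda R_n(\theta')\quad\text{whenever }\|\theta-\theta'\|\le1/n.\tag{2}
$$

**The denominator.** Let $c_0>0$ be the minimum of $e^{\alpha_0}$ on $\Theta$. Suppose that $G\in\mathscr G_{K^\star}$ has $\mathcal L_1\le c_0/n$ with $n\geq 2$, in either order of the arguments. An empty cell would contribute at least $c_0$, so there is none, and every true atom has a fitted atom within distance $1/n$.

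For large $n$ this matches the atoms bijectively, and the cells are singletons. Since $|c_i-c_j^\star|\ge c_0|\alpha_{0i}-\alpha_{0j}^\star|$, we get $\|\theta-\theta^\star\|\le\mathcal L_1/c_0\le1/n$ after relabeling. As $R_n(\theta^\star)=1$, inequality (2) and Assumption 5 give

$$
\int R_n\,d\Pi\gtrsim n^{-q}\quad\text{on }\mathcal E_n.
$$

**The numerator.** Let $B_n$ be the set in the theorem. Cover each $\Theta^k$, $k\le K$, by $O(n^D)$ cubes of diameter $1/n$. Choose one point of $B_n$ in each cube that meets it, and call the resulting deterministic set $N_n$. By (2),

$$
\int_{B_n}R_n\,d\Pi\le e^\lambda\sum_{\theta\in N_n}R_n(\theta)\quad\text{on }\mathcal E_n.
$$

**Conclusion.** Dividing and taking square roots, we obtain on $\mathcal E_n$

$$
\Pi_n(B_n)\le\sqrt{\Pi_n(B_n)}\lesssim n^{q/2}\sum_{\theta\in N_n}\sqrt{R_n(\theta)}.
$$

For $\theta\in B_n$, independence gives

$$
\mathbb E\sqrt{R_n(\theta)}=\big(1-d_H^2(g_\theta,g_{G^\star})/2\big)^n\le n^{-M^2/2}.
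$$

Therefore $\mathbb E[\Pi_n(B_n)\mathbf 1_{\mathcal E_n}]\lesssim n^{D+q/2-M^2/2}$, which is summable. So $\Pi_n(B_n)\mathbf 1_{\mathcal E_n}\to0$ almost surely, and the indicator is eventually one. ∎

### A.2 Proof of Proposition 1

We first record two elementary facts, which are also used in Appendix A.3.

**Lemma 2.**

*(i) For distinct real pairs $(\mu_j,v_j)$, the functions $z^he^{\mu_jz+v_jz^2/2}$, $h=0,1,\dots$, are linearly independent on the imaginary axis.*

*(ii) Let $h_1,\dots,h_m$ be linearly independent functions on a set $S$, and let $\ell_n>0$. If $\sum_ut_{nu}h_u(s)=o(\ell_n)$ for each fixed $s\in S$, then $t_{nu}=o(\ell_n)$ for each $u$.*

*Proof.* (i) A relation $\sum_jP_j(z)e^{\mu_jz+v_jz^2/2}=0$ with polynomials $P_j$ extends to $\mathbb C$ by analyticity. Among the terms with $P_j\ne0$, the one with lexicographically largest $(v_j,\mu_j)$ dominates as $z\to+\infty$. So there is no such term.

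(ii) The vectors $(h_u(s))_{u\le m}$, $s\in S$, span the whole $m$-dimensional space. Hence each $t_{nu}$ is a fixed finite linear combination of values of the sum. ∎

Take characteristic functions in $y$. By Lemma 2(i), for almost every $x$ the measure $\sum_iw_i(x)\delta_{(E(x,\beta_i),\sigma_i^2)}$ equals its true counterpart. By Assumption 4, there is a unique map $\tau_x:[k]\to[K^\star]$ sending each fitted pair to the equal true pair. It is onto, and

$$
\sum_{i:\,\tau_x(i)=j}w_i(x)=w_j^\star(x)\quad\text{for all }j.
$$

Discard the finitely many maps that occur only on a null set. For each remaining map $\tau$, this identity holds on a set of positive measure, and so everywhere by analyticity of the weights.

It remains to show that each $\eta_i$ equals some $\eta_j^\star$, since uniqueness then forces $\tau(i)=j$. Consider the equations $\sum_{\tau(i)=j}\nu_i=\nu_j^\star$, over all $j$ and all remaining $\tau$. This homogeneous system has integer coefficients and the positive solution $\nu_i=w_i(0)$, $\nu_j^\star=w_j^\star(0)$. It therefore has a solution in positive integers.

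Fix a variance $v$. List each $\beta_i$ with $\sigma_i^2=v$ exactly $\nu_i$ times, and each $\beta_j^\star$ with $\sigma_j^{\star2}=v$ exactly $\nu_j^\star$ times. For almost every $x$, the values of $E(x,\cdot)$ on the two lists agree up to a permutation. By Assumption 3 the lists have the same entries. ∎

### A.3 Proof of Theorems 2 and 3

Statement (1) follows from the lower bounds and Theorem 1. Suppose that one of the lower bounds fails. Then its class contains a sequence $G_n$ with positive loss along which the ratio of $d_H$ to the loss tends to zero. We pass to subsequences freely and drop the index $n$ from the parameters.

**Step 1 - Localization.** The loss is bounded, so $d_H\to0$. We may assume that the number $k$ of atoms is constant and that the parameters converge. The densities then converge pointwise, so the limit has density $g_{G^\star}$. By Proposition 1, the cells $\mathcal D_j$ eventually form a fixed partition of $[k]$ into nonempty sets, and $\eta_i\to\eta_j^\star$ for $i\in\mathcal D_j$. Moreover,

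$$
\rho_j(x):=\sum_{i\in\mathcal D_j}w_i(x)/w_j^\star(x)\longrightarrow1 .
$$

In case (b) we have $k<2K^\star$, so some cell is a singleton. Translate $G_n$ so that it is anchored at that cell. The density is unchanged, the parameters still converge, and the new $\mathcal L_r$ is at least the old $\bar{\mathcal L}_r$. Thus in all cases we may assume that $G_n$ is anchored at a fixed $j_0$, and that $d_H=o(\ell)$ with $\ell=\mathcal L_r(G_n,G^\star)>0$.

For $i\in\mathcal D_j$, write

$$
a_i=\alpha_{1i}-\alpha_{1j}^\star,\quad b_i=\beta_i-\beta_j^\star,\quad s_i=\sigma_i^2-\sigma_j^{\star2},\quad m_i=E(x,\beta_i)-E(x,\beta_j^\star).
$$

Anchoring says that $\rho_{j_0}$ is the true softmax denominator divided by the fitted one. Hence

$$
w_i=\rho_{j_0}\frac{w_j^\star}{c_j^\star}\,c_ie^{x^\top a_i},\qquad\sum_{i\in\mathcal D_j}c_ie^{x^\top a_i}=c_j^\star\frac{\rho_j}{\rho_{j_0}}.\tag{3}
$$

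The last sum converges to the constant $c_j^\star$. The Laplacian of its limit at $x=0$ is $\lim\sum_ic_i\|a_i\|^2$, which must vanish. The $c_i$ have positive limits, so $a_i\to0$.

It follows that $\mathcal C_j=\mathcal D_j$ eventually and that $\ell\to0$. When $r=1$ all cells are singletons, so $\ell=\mathcal L_2(G_n,G^\star)$ in both theorems. By the definition of this loss and Assumption 2,

$$
a_i,\ b_i,\ s_i,\ m_i\ \text{ are }O(\ell^{1/2})\text{ in every cell, and }O(\ell)\text{ in singleton cells.}\tag{4}
$$

**Step 2 - Characteristic functions.** We have $\|g_{G_n}-g_{G^\star}\|_1/\ell\to0$. So, along a subsequence, $\|f_{G_n}(\cdot\mid x)-f_{G^\star}(\cdot\mid x)\|_1=o(\ell)$ for each $x$ in a set $S$ of full measure. We may assume that the pairs in Assumption 4 are distinct on $S$. From now on, $\sum_i$ runs over one cell $\mathcal C_j$.

Fix $x\in S$ and an imaginary $z$, and put $\zeta_i=m_iz+s_iz^2/2$. Integrating the bounded function $e^{zy}$ against the difference of the two conditional densities gives

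$$
\sum_je^{E(x,\beta_j^\star)z+\sigma_j^{\star2}z^2/2}\Big[\sum_iw_ie^{\zeta_i}-w_j^\star\Big]=o(\ell).
$$

By (4), replacing $e^{\zeta_i}$ with $1+\zeta_i+\zeta_i^2/2$ costs $O(\ell^{3/2})$. Each bracket becomes a polynomial in $z$ of degree at most four. By Lemma 2, all its coefficients are $o(\ell)$. The coefficients of $1$, $z$, $z^2$ and $z^4$ give

$$
\rho_j-1=o(\ell),\quad\sum_iw_im_i=o(\ell),\quad\sum_iw_i(s_i+m_i^2)=o(\ell),\quad\sum_iw_is_i^2=o(\ell).\tag{5}
$$

**Step 3 - Reading off the parameters.**

*Gates.* By (3) and (5), $\sum_ic_ie^{x^\top a_i}=c_j^\star+o(\ell)$. Expanding and using (4),

$$
\Big(\sum_ic_i-c_j^\star\Big)+x^\top\sum_ic_ia_i+\tfrac12x^\top\Big(\sum_ic_ia_ia_i^\top\Big)x=o(\ell),\qquad x\in S.
$$

Monomials are linearly independent on $S$, so every coefficient is $o(\ell)$ by Lemma 2(ii). Thus $\sum_ic_i-c_j^\star=o(\ell)$, and taking the trace gives $\|a_i\|^2=o(\ell)$. In a singleton cell, the linear term gives $a_i=o(\ell)$.

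*Means.* Now (3) gives $w_i=(w_j^\star/c_j^\star)c_i+o(\ell^{1/2})$. Since $m_i=O(\ell^{1/2})$, the second relation in (5) becomes $\sum_ic_im_i=o(\ell)$.

In a singleton cell this reads $\nabla_\beta E(x,\beta_j^\star)^\top b_i=o(\ell)$. So $b_i=o(\ell)$, by nondegeneracy and Lemma 2(ii).

A larger cell occurs only when $r=2$. There Taylor's formula gives, for each $x\in S$,

$$
\nabla_\beta E(x,\beta_j^\star)^\top\sum_ic_ib_i+\tfrac12\operatorname{tr}\Big(\nabla_\beta^2E(x,\beta_j^\star)\sum_ic_ib_ib_i^\top\Big)=o(\ell).
$$

For the same reason $\sum_ic_ib_ib_i^\top=o(\ell)$, and so $\|b_i\|^2=o(\ell)$.

*Variances.* At any fixed $x\in S$, the weights $w_i$ have positive limits. The last relation in (5) gives $s_i^2=o(\ell)$. In a singleton cell $m_i^2=O(\ell^2)$, so the third relation gives $s_i=o(\ell)$.

Every term in the definition of $\ell$ is therefore $o(\ell)$, a contradiction. ∎

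### A.4 Proof of Theorem 4

By inner regularity of $\Pi$, we may shrink $\Theta_0$ to a countable union of compact sets. By Scheffé's lemma, $\theta\mapsto g_\theta$ is continuous into the probability measures with the weak topology. The sets $\mathcal P_k=\{g_\theta:\theta\in\Theta_0\cap\Theta^k\}$ are therefore $\sigma$-compact, hence Borel, and they are disjoint by hypothesis. Let $T_k$ be the event that the empirical measures of the data converge weakly to an element of $\mathcal P_k$. Empirical measures of an i.i.d. sample in Euclidean space converge weakly to the sampling law almost surely (Varadarajan, 1958). So $T_k=\{\kappa(\theta)=k\}$ almost surely under the joint law of parameter and data. Since $T_k$ depends only on the data, Lévy's zero–one law gives $\Pi_n\{\kappa=k\}\to\mathbf 1\{\kappa(\theta)=k\}$ almost surely, for every $k$. Fubini's theorem finishes the proof. ∎

### A.5 Proof of Proposition 2

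Take $d=p=1$. The second-order condition of BNHR then says that $\partial_\beta E$, $x\,\partial_\beta E$ and $\partial_\beta^2E$ are linearly independent for every $\beta$.

For (i) and (ii), let $E(x,\beta)=e^{\beta x^2}$, which satisfies this condition and Assumptions 2–4. Let $G^\star$ satisfy their distinctness and normalization assumptions, with parameters in the interior of $\Theta$. Fix $t=(0,t_1)$ with $t_1\ne0$ small.

**(i)** The measure $G_t^\star$ has the true density, while $\mathcal L_1(G_t^\star,G^\star)=\mathcal L_2(G_t^\star,G^\star)>0$. The prior with mass $1/2$ at each of $G^\star$ and $G_t^\star$ satisfies their assumptions. The posterior equals this prior for all $n$.

**(ii)** We use the replication of Zhang and Zhang (2026): $H+H_t$ has the same density as $H$, because the factor $1+e^{t_1x}$ cancels from the softmax.

Let $H_m$ be $G^\star$ with every variance increased by $2^{-m}$. Choose $H_m'\in\mathscr G_{2K^\star}$ with parameters within $8^{-m}$ of those of $H_m+(H_m)_t$. Take these parameters in general position, so that the distinctness assumption of BNHR holds. Then $d_H(g_{H_m'},g_{G^\star})\to0$.

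On the other hand, $\liminf_m\bar{\mathcal L}_2(H_m',G^\star)>0$. Otherwise, translates of a subsequence would have $\mathcal L_2\to0$. Their weights have bounded ratios and their cell masses have positive limits, so all weights would stay bounded below. Every atom would then approach a true atom. In particular, the two atoms whose expert parameters tend to $\eta_1^\star$ would both tend to $\omega_1^\star$. This is impossible, because the difference of their slopes tends to $\pm t_1\ne0$. So the lower bound fails.

Now fix a large $m_0$. For $m\ge m_0$, give each of $H_m$ and $H_m'$ prior mass $2^{m_0-m-2}$. Assumption 5 holds with $q=1$.

- If $8^{-m}>1/n$, Theorem 2(a) gives $d_H(g_{H_m},g_{G^\star})\gtrsim2^{-m}>n^{-1/3}$. By Theorem 1, the total posterior mass of these $H_m$ tends to zero.
- If $8^{-m}\le1/n$, inequality (2) gives $R_n(H_m)\le e^\lambda R_n(H_m')$ on $\mathcal E_n$.

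Hence $\liminf_n\Pi_n\{H_m':m\ge m_0\}\ge1/(1+e^\lambda)$ almost surely, and contraction fails.

**(iii)** Let $K^\star=2$, with zero gating parameters, unit variances and $(\beta_1^\star,\beta_2^\star)=(-1,1)$. Put $h(\beta)=\int_0^\beta(u^2-1)^2\,du$ and

$$
E(x,\beta)=\begin{cases}e^{x^2\beta^2}-1,&x\le0,\\ x^2h(\beta),&x>0.\end{cases}
$$

Assumption 2 holds on compact sets. Assumption 3 holds because $h$ is strictly increasing.

For $\beta\ne0$ and $x<0$, the functions $\partial_\beta E$, $x\,\partial_\beta E$ and $\partial_\beta^2E$ are $e^{x^2\beta^2}$ times polynomials of degrees 2, 3 and 4. For $\beta=0$ they are $x^2\mathbf 1_{x>0}$, $x^3\mathbf 1_{x>0}$ and $2x^2\mathbf 1_{x\le0}$. So the second-order condition of BNHR holds.

Let $G^\varepsilon$ be obtained by adding a small $\varepsilon>0$ to both $\beta_j^\star$. It is anchored, and all four losses equal $2\varepsilon$. The derivative of $g_{G^\varepsilon}$ in $\varepsilon$ vanishes at zero. For $x>0$ this is because $h'(\pm1)=0$, and for $x\le0$ it is because $E$ is even in $\beta$. Also $|\partial_\varepsilon^2\sqrt{g_{G^\varepsilon}}|\lesssim(1+y^2)\sqrt{g_{G^\varepsilon}}$, which is bounded in $L^2$. Therefore $d_H(g_{G^\varepsilon},g_{G^\star})=O(\varepsilon^2)$. ∎
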